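# How to Rewrite a Logic Program So That It Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A splitting set lets the stable models of a logic program be computed in two stages. Whether a program has one depends on how its rules are written. We call a set of atoms a *hidden splitting set* if it splits some strongly equivalent program.

For finite propositional disjunctive programs, we show that polynomially many SAT calls find a nontrivial hidden splitting set or establish that there is none, although every rewriting that splits may be exponentially large. The minimum-size problem is $\Sigma_2^p$-complete, even without negation. For Ben-Eliyahu-Zohary's generalized splitting sets it is $\Sigma_2^p$-complete in general, but in $\mathrm P^{\mathrm{NP}}$ without negation. We also show that deciding whether a program is strongly equivalent to a head-cycle-free program is $\Sigma_4^p$-complete.

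## 1 Introduction

Answer set computation can exploit the structure of a program. A splitting set [15] separates a bottom part that can be solved first, and head-cycle-freeness (HCF) [2] brings the existence of a stable model down to NP. Ben-Eliyahu-Zohary [3] gave a polynomial search for a minimum-size nontrivial splitting set. She observed that many programs have none, and introduced the weaker *g-splitting sets* for use with HCF programs.

All of these are properties of the program's text. When a program does not split, we can therefore keep the definition and change the text. In this paper we allow any strongly equivalent rewriting, and ask three questions. All programs are finite and propositional.

The first question is whether a given program can be rewritten so that it splits at all. We cannot simply guess the rewriting, because it may have to be exponentially large (Proposition 4.3). Nevertheless, a search without branching answers the question with $O(n^3)$ SAT calls, where $n$ is the number of atoms (Theorem 4.1).

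The second question is how small the splitting set can be made. Theorem 5.1 gives the complexity of deciding whether some rewriting has a nontrivial set of size at most $k$:

| Input program | Splitting sets | g-splitting sets |
|---|---|---|
| no negation, no integrity rules | in $\mathrm P^{\mathrm{NP}}$, coNP-hard | in $\mathrm P^{\mathrm{NP}}$, coNP-hard |
| no negation | $\Sigma_2^p$-complete | in $\mathrm P^{\mathrm{NP}}$, coNP-hard |
| arbitrary | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete |

The third question is whether one rewriting can show all the hidden structure at once. We prove that it can in two settings (Theorem 6.1). In general, removing one dependency may force another. These choices make it $\Sigma_4^p$-complete to decide whether a program has an HCF rewriting, and $\Sigma_2^p$-complete to decide whether it has a tight one (Theorem 7.1). By comparison, the known criterion for having a disjunction-free rewriting can be tested in coNP [5, 6].

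## 2 Preliminaries

### 2.1 Programs and rewritings

A *program* $P$ over a finite set $A$ of atoms is a set of rules
$$H\leftarrow B,\ \mathit{not}\ C\qquad (H,B,C\subseteq A).$$
The head $H$ is a disjunction, and $\mathit{not}$ applies to each atom of $C$. We put $n=|A|$. A rule with $H=\emptyset$ is an *integrity rule*. A program is *normal* if $|H|\le1$ in every rule, and *negation-free* if $C=\emptyset$ in every rule.

Let $X\subseteq Y\subseteq A$. The rule above *excludes* $(X,Y)$ if
$$B\subseteq X,\qquad H\cap X=\emptyset,\qquad C\cap Y=\emptyset .$$
The set $Y$ is a *model* of $P$ if no rule of $P$ excludes $(Y,Y)$. The pair $(X,Y)$ is an *SE-model* if $Y$ is a model and no rule excludes $(X,Y)$. A model $Y$ is *stable* if there is no SE-model $(X,Y)$ with $X\ne Y$. The definitions give:

> **(Up)** If $(X,Y')$ is an SE-model and $Y\supseteq Y'$ is a model, then $(X,Y)$ is an SE-model.

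Programs $P$ and $Q$ are *strongly equivalent* if $P\cup R$ and $Q\cup R$ have the same stable models for every program $R$. This holds if and only if $P$ and $Q$ have the same SE-models [14, 17]. A *rewriting* of $P$ is a strongly equivalent program over $A$. Additional atoms would not help, since setting them to false leaves a rewriting over $A$ with no new dependencies.

Call a rule *valid* for $P$ if it excludes no SE-model of $P$. Call a pair $(Z,Y)$ with $Z\subseteq Y$ a *gap* if it is not an SE-model, and either $Z=Y$ or $Y$ is a model. Then:

> **(Rew)** $Q$ is a rewriting of $P$ if and only if all rules of $Q$ are valid for $P$ and every gap of $P$ is excluded by a rule of $Q$.

The SE-models of a negation-free program are the pairs $X\subseteq Y$ of its models. Two such programs are thus strongly equivalent exactly when they have the same models.

### 2.2 Programs and graphs

The *positive dependency graph* has an arc $a\to a'$ whenever some rule has $a\in B$ and $a'\in H$. A program is *tight* if this graph is acyclic. It is *HCF* if no head contains two atoms of the same strongly connected component (SCC). In [3], negated atoms also contribute arcs. Theorem 7.1(a) and its proof hold under either convention.

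### 2.3 Splitting sets

**Definition 2.1.** A set $U\subseteq A$ is a *splitting set of a given kind* for $P$ if every rule with $H\cap U\neq\emptyset$ satisfies $B\subseteq U$, $H\subseteq E$ and $C\subseteq G$, where $E$ and $G$ depend on the kind:

| Kind | $E$ | $G$ |
|---|---|---|
| splitting set [15] | $U$ | $U$ |
| g-splitting set [3] | $A$ | $U$ |
| p-splitting set | $A$ | $A$ |

The set $U$ is a *hidden* set of that kind if it is a set of that kind for some rewriting of $P$. It is *nontrivial* if $\emptyset\ne U\ne A$.

Each kind includes the preceding one. The p-splitting sets are the sets closed under predecessors in the positive dependency graph.

**Example 2.2 (Running Example).** Let $P$ consist of

1. $a\leftarrow \mathit{not}\ b$
2. $b\leftarrow \mathit{not}\ c$
3. $c\leftarrow a$
4. $\leftarrow a,b$
5. $\leftarrow b,c$

This program has no nontrivial splitting set or g-splitting set. Its SE-models are $(\{b\},\{b\})$ and $(\{a,c\},\{a,c\})$. They do not change if Rule 2 is replaced by $b\leftarrow \mathit{not}\ a$, so $\{a,b\}$ is a hidden splitting set. Replacing Rule 3 by $c\leftarrow\mathit{not}\ b$ instead shows that $\{b,c\}$ is another.

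### 2.4 Complexity and encodings

For $\psi$ in CNF, deciding $\exists x\forall y\,\neg\psi$ is $\Sigma_2^p$-complete, and deciding $\exists w\forall x\exists u\forall y\,\neg\psi$ is $\Sigma_4^p$-complete [19]. Here $w,x,u,y$ are tuples of variables.

We identify an assignment $\alpha$ with its set of true literals, and write $\bar\ell$ for the complement of a literal $\ell$. Our reductions use an atom $t_\ell$, called a *tag*, for each literal. We write $T$ for the set of all tags and put $T(\alpha)=\{t_\ell:\ell\in\alpha\}$. Distinct assignments to the same variables have incomparable tag sets.

A CNF can be read as a negation-free program, which has no integrity rule if $A$ is a model. We shall specify such programs by their models. Each family of models that we use is a union of at most three families of the following forms.

- An explicit list of sets. It has a polynomial CNF, with one clause for each minimal bit string that is not a prefix of a listed characteristic vector.
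- One set for each model $\alpha$ of a CNF, containing exactly the tags $T(\alpha)$, in which every other atom is constant or copies a tag. It has an evident polynomial CNF.

Distributivity then gives a CNF for the union in polynomial time.

## 3 Between Hidden Splitting Sets and SE-Models

In this section we show that being hidden is a closure property of the SE-models. Define the *splice* of $N$ and $M$ along $U$ by
$$N\circ_U M=(N\cap U)\cup(M\setminus U).$$
Fix a kind, with its sets $E$ and $G$. An *obstruction* for $U$ is a pair of SE-models $(N,Y')$, $(M,Y)$ such that
$$N\cap E\subseteq M,\qquad Y'\cap G\subseteq Y, \tag{1}$$
and $(N\circ_U M,\,Y)$ is not an SE-model. Since $U\subseteq E$, condition (1) implies
$$N\cap E\ \subseteq\ N\circ_U M\ \subseteq\ M. \tag{2}$$

**Lemma 3.1.** *For each kind, $U$ is hidden if and only if it has no obstruction. In particular, being hidden can be tested in coNP.*

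*Proof.* Let $U$ be a set of the given kind for a rewriting $Q$. Let $(N,Y')$ and $(M,Y)$ be SE-models satisfying (1), and put $Z=N\circ_UM$. Suppose that a rule $H\leftarrow B,\mathit{not}\ C$ of $Q$ excludes $(Z,Y)$.

- If $H\cap U=\emptyset$, then $B\subseteq Z\subseteq M$ and $H\cap M=H\cap Z=\emptyset$. So the rule excludes $(M,Y)$.
- Otherwise $B\subseteq Z\cap U\subseteq N$. From $H\subseteq E$ and (2) we get $H\cap N=\emptyset$. From $C\subseteq G$ and (1) we get $C\cap Y'=\emptyset$. So the rule excludes $(N,Y')$.

Both cases are impossible, and therefore $(Z,Y)$ is an SE-model.

Conversely, suppose that $U$ has no obstruction. By (Rew), it suffices to exclude each gap by a valid rule that meets the condition of Definition 2.1. For a gap $(Y,Y)$, take $\leftarrow Y,\mathit{not}\ (A\setminus Y)$. For a gap $(Z,Y)$ with $Y$ a model, consider
$$r_1:\ A\setminus(Z\cup U)\leftarrow Z,\ \mathit{not}\ (A\setminus Y),\qquad
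r_2:\ E\setminus Z\leftarrow Z\cap U,\ \mathit{not}\ (G\setminus Y).$$
Both rules exclude the gap and meet the condition. Suppose that neither is valid.

Then $r_1$ excludes an SE-model $(M,Y'')$, so $Z\subseteq M$, $M\setminus U=Z\setminus U$ and $Y''\subseteq Y$. By (Up), $(M,Y)$ is an SE-model. Likewise $r_2$ excludes an SE-model $(N,Y')$, so $N\cap U=Z\cap U$, $N\cap E\subseteq Z$ and $Y'\cap G\subseteq Y$. Thus (1) holds and $N\circ_UM=Z$. This is an obstruction, a contradiction. ∎

**Corollary 3.2.** *Let $P$ be negation-free.*

*(a) $U$ is a hidden splitting set if and only if $N\circ_UM$ is a model for all models $N,M$ with $N\cap U\subseteq M$.*

*(b) The hidden g-splitting sets and the hidden p-splitting sets coincide. They are the sets $U$ such that $N\circ_UM$ is a model for all models $N\subseteq M$.*

*(c) If the models of $P$ are pairwise incomparable, then $U$ is a hidden splitting set if and only if no models $N,M$ satisfy $N\cap U\subsetneq M\cap U$.*

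*Proof.* Since $G\subseteq E$, an obstruction for a negation-free program remains one if we take $Y'=N$ and $Y=M$. This gives (a) and (b). In (c), the splice in (a) is a subset of $M$, so it is a model exactly when it equals $M$. ∎

In the running example, $N=Y'=\{a,c\}$ and $M=Y=\{b\}$ obstruct $\{b\}$ as a splitting set. So hidden splitting sets, unlike ordinary ones, are not closed under intersection.

## 4 Deciding Whether a Program Can Be Made to Split

Guessing $U$ and applying Lemma 3.1 puts our first question in $\Sigma_2^p$. We now remove the guess. The idea is that a smallest obstruction identifies atoms that can all be discarded.

**Theorem 4.1.** *For every program, each kind and every $S\subseteq A$, there is a greatest hidden subset of $S$. It can be computed in polynomial time with $O(n^2)$ SAT calls. Hence $O(n^3)$ calls find a nontrivial hidden set or show that there is none.*

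*Proof.* We use the following search.

- **Initial state.** $U=S$.
- **Goal test.** $U$ has no obstruction.
- **Action.** Find an obstruction $(N,Y'),(M,Y)$ for which $D=(M\setminus N)\cap U$ has minimum size. Replace $U$ by $U\setminus D$.

The splice of this obstruction is $M\setminus D$, so $D\neq\emptyset$. The search therefore reaches a hidden set after at most $n$ actions. Each action takes $O(n)$ SAT calls, by first minimizing $|D|$ and then fixing the four sets bit by bit.

We claim that every hidden $W\subseteq U$ is disjoint from $D$. Condition (1) for $U$ implies condition (1) for $W$. By Lemma 3.1, $(M',Y)$ is an SE-model, where
$$M'=N\circ_WM=M\setminus(D\cap W).$$
The removed atoms lie in $U\setminus N$. Hence $N\cap E\subseteq M'$ and $N\circ_UM'=N\circ_UM$. So $(N,Y'),(M',Y)$ is an obstruction for $U$, and $(M'\setminus N)\cap U=D\setminus W$. Minimality gives $D\cap W=\emptyset$.

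Thus every hidden subset of $S$ survives every action. For the last assertion, run the search from $S=A\setminus\{a\}$ for each atom $a$. ∎

Applying the theorem to $S=U\cup W$ shows that the hidden sets of each kind are closed under union.

In the running example, the search for a hidden splitting set from $\{a,c\}$ finds $N=\{b\}$, $M=\{a,c\}$ and discards both atoms. The search from $\{a,b\}$ stops at once.

The SAT calls cannot be avoided unless $\mathrm P=\mathrm{NP}$.

**Proposition 4.2.** *For each kind, the existence of a nontrivial hidden set is coNP-hard, even for negation-free programs without integrity rules.*

*Proof.* Given a CNF $\psi$ with at least one variable, let $A=T\cup\{c\}$. Take as models $\emptyset$, $\{c\}$, $A$ and all $T(\alpha)$ with $\alpha\models\psi$.

If $\psi$ is unsatisfiable, the rules $t\leftarrow t'$ and $c\leftarrow t$, for $t,t'\in T$, form a rewriting with splitting set $T$.

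Suppose that $\alpha\models\psi$ and that $U$ is a nontrivial hidden p-splitting set. Then $\emptyset\circ_UA=A\setminus U$ is a model, so it is $\{c\}$ or some $T(\beta)$. In the first case $T(\alpha)\circ_UA=T(\alpha)\cup\{c\}$. In the second, $\{c\}\circ_UA=T(\beta)\cup\{c\}$. Neither is a model, contrary to Corollary 3.2(b). ∎

The search returns the set and not the rewriting. This too is unavoidable.

**Proposition 4.3.** *For $m\ge2$ there is a negation-free program of size polynomial in $m$ that has a nontrivial hidden splitting set, such that every rewriting with a nontrivial splitting set has at least $\binom{2m}{m-1}$ rules.*

*Proof.* Let $|U|=2m$. Fix three distinct $m$-subsets $X_0,X_1,X_2$ of $U$ with $X_2=U\setminus X_1$. Using a counting circuit, build a polynomial CNF $\chi$, over $U$ and auxiliary variables, whose models restrict on $U$ to exactly the other $m$-subsets. Over $A=U\cup T$, take the models
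$$X_1,\qquad X_2,\qquad X_0\cup\{t\}\ \ (t\in T),\qquad (U\cap\alpha)\cup T(\alpha)\ \ (\alpha\models\chi).$$
They are pairwise incomparable, and their intersections with $U$ are exactly the $m$-subsets. By Corollary 3.2(c), $U$ is a hidden splitting set.

We use the same criterion to exclude every other nontrivial $W$. If $W\subsetneq U$, take an $m$-subset that contains some $a\in W$ and omits some $a'\in U\setminus W$. Exchanging $a$ for $a'$ strictly shrinks its intersection with $W$, so $W$ is not hidden.

If a hidden $W$ meets $T$, the models $X_0\cup\{t\}$ force $T\subseteq W$. So $W$ omits some $a\in U$, say $a\in X_1$. Take a model $M$ with $M\cap U=(X_1\setminus\{a\})\cup\{a'\}$, where $a'\in X_2$. It contains a tag, so $X_1\cap W\subsetneq M\cap W$, a contradiction.

Now let $U$ split a rewriting $Q$, and let $X\subseteq U$ have size $m-1$. Choose a model $Y$ with $Y\cap U=X\cup\{a\}$. Some rule $H\leftarrow B,\mathit{not}\ C$ of $Q$ excludes the gap $(Y\setminus\{a\},Y)$. Since $Y$ is a model, $a\in H$, so the whole rule lies in $U$. Thus $B\subseteq X$ and $H\cup C\subseteq U\setminus X$.

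For every $a'\in U\setminus X$, the set $X\cup\{a'\}$ extends to a model and hence satisfies the rule. So $H\cup C=U\setminus X$. Different sets $X$ therefore need different rules. ∎

## 5 Computing a Minimum-Size Hidden Splitting Set

We now consider the optimization problem of [3], taken over all rewritings.

**Theorem 5.1.** *Consider the problem of deciding, given $P$ and $k$, whether $P$ has a nontrivial hidden set of size at most $k$.*

*(a) It is in $\mathrm P^{\mathrm{NP}}$ and coNP-hard in each of these cases:*

- *p-splitting sets of arbitrary programs;*
- *g-splitting sets of negation-free programs;*
- *splitting sets of negation-free programs without integrity rules.*

*In these cases the hidden sets are also closed under intersection.*

*(b) For splitting sets it is $\Sigma_2^p$-complete, even for negation-free programs.*

*(c) For g-splitting sets it is $\Sigma_2^p$-complete, even for normal programs.*

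For (a) we search upwards, using the following lemma.

**Lemma 5.2.** *Consider either p-splitting sets of an arbitrary program, or splitting sets of a negation-free program without integrity rules. Let $(N,Y'),(M,Y)$ be an obstruction for $U$ for which the symmetric difference $D=N\triangle M$ has minimum size. Then $D\not\subseteq U$, and every hidden $W\supseteq U$ contains $D$.*

*Proof.* Put $Z=N\circ_UM$. If $D\subseteq U$, then $Z=N$. But then $(Z,Y)$ is an SE-model, by (Up) in the first setting and because $N$ is a model in the second. So $D\not\subseteq U$. Let $W\supseteq U$ be hidden.

In the first setting, put $K=N\circ_WM$. Then $(K,Y)$ is an SE-model, $K\subseteq M$ and $K\circ_UM=Z$. So $(K,Y),(M,Y)$ is an obstruction for $U$ with symmetric difference $D\cap W$. Minimality gives $D\subseteq W$.

In the second setting $A$ is a model, and hence so are $N_1=N\circ_WA$ and $M_1=M\circ_WA$. We have $N_1\cap U\subseteq M_1$ and $N_1\triangle M_1=D\cap W$. If $D\not\subseteq W$, minimality implies that
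$$K=N_1\circ_UM_1=Z\circ_WA$$
is a model. Since $K\cap W\subseteq Z\subseteq M$, the set $K\circ_WM=Z$ is then a model too, a contradiction. ∎

*Proof of Theorem 5.1.* **Part (a).** By Corollary 3.2(b), the second case is contained in the first. Start from any set $S$, and add the set $D$ of Lemma 5.2 as long as there is an obstruction. After $O(n^2)$ SAT calls we reach the least hidden set containing $S$. Taking $S=U\cap W$ for hidden $U,W$ proves closure under intersection.

Write ${\downarrow}a$ for the least hidden set containing the atom $a$. A minimum-size nontrivial hidden set equals ${\downarrow}a$ for each of its atoms, so $n$ searches suffice. Hardness follows from Proposition 4.2 with $k=n$.

**Preparation for (b) and (c).** Membership in $\Sigma_2^p$ follows from Lemma 3.1. For hardness, take $\Phi=\exists x_1\dots x_m\forall y\,\neg\psi$ with $m\ge2$. Introduce variables $s_0,\dots,s_m$ and a set $L$ of variables $z_\ell$, one for each literal $\ell$ over $x$. Let $\chi$ be the CNF expressing
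$$\bigvee L,\qquad \bigvee_{i=0}^m s_i,\qquad s_0\to\psi,\qquad s_0\wedge z_\ell\to\ell,\qquad s_i\to\neg z_{x_i}\wedge\neg z_{\neg x_i}\quad(1\le i\le m).$$
Below, $\alpha$ ranges over the models of $\chi$, and $L(\alpha)$ is the set of variables of $L$ true in $\alpha$. We always have $\emptyset\ne L(\alpha)\ne L$, and the sets $L(\alpha)$ have union $L$.

Call $S\subseteq L$ *free* if it is contained in no $L(\alpha)$. The selectors $s_i$ show that a free set meets every pair $\{z_{x_i},z_{\neg x_i}\}$. A set with exactly one member of each pair is free exactly when the corresponding assignment to $x$ does not extend to a model of $\psi$. So $\Phi$ is true if and only if there is a free set of size at most $m$.

Use tags for all the variables of $\chi$, and put $M_\alpha=T(\alpha)\cup L(\alpha)$.

**Part (b).** Let $R=T\cup\{c_0,c_1,c_2\}$ and $A=R\cup L$. Take the pairwise incomparable models
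$$M_\alpha,\qquad L,\qquad \{c_1,c_2\},\qquad \{c_0,r\}\ \ (r\in R\setminus\{c_0\}).$$
We claim that the nonempty hidden splitting sets are the sets $R\cup S$ with $S$ free. We apply Corollary 3.2(c) throughout.

Let $U\ne\emptyset$ be hidden. The two-element models force $R\subseteq U$ or $R\cap U=\emptyset$. The latter would give $\{c_1,c_2\}\cap U\subsetneq L\cap U$. So $U=R\cup S$ with $S\subseteq L$. If $S\subseteq L(\alpha)$, then $L\cap U\subsetneq M_\alpha\cap U$. Hence $S$ is free.

Conversely, let $S$ be free. The intersections of the models with $R\cup S$ are the nonempty set $S$, the sets $T(\alpha)\cup(S\cap L(\alpha))$, and the two-element models. These are pairwise incomparable, which proves the claim. Take $k=|R|+m$, which is less than $|A|$.

**Part (c).** Let $A=T\cup L$. Any CNF can be written as integrity rules with negation. Use such rules to admit exactly the sets $T$, $L$ and $M_\alpha$. Then add
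$$t_\ell\leftarrow \mathit{not}\ t_{\bar\ell},\ \mathit{not}\ z',\qquad
z\leftarrow \mathit{not}\ t_{\neg z},\ \mathit{not}\ z',\qquad
t\leftarrow t',\ \mathit{not}\ L$$
for all literals $\ell$ over the variables of $\chi$, all $z,z'\in L$ and all $t,t'\in T$.

For $Y=M_\alpha$, the added rules whose negative bodies hold derive exactly the atoms of $M_\alpha$. For $Y=T$, only rules of the third form apply. For $Y=L$, none applies. So the SE-models are
$$(M_\alpha,M_\alpha),\qquad(\emptyset,T),\qquad(T,T),\qquad(X,L)\ \ (X\subseteq L).$$
We claim that the nonempty hidden g-splitting sets are the sets $T\cup S$ with $S$ free.

Let $U\neq\emptyset$ be hidden. Splicing $(\emptyset,T)$ with $(T,T)$ shows that $T\subseteq U$ or $T\cap U=\emptyset$. In the latter case, $(\emptyset,T),(M_\alpha,M_\alpha)$ is an obstruction for any $M_\alpha$ that meets $U$, and there is such an $M_\alpha$. So $U=T\cup S$ with $S\subseteq L$. If $S\subseteq L(\alpha)$, then $(\emptyset,L),(M_\alpha,M_\alpha)$ is an obstruction. Hence $S$ is free.

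Conversely, let $U=T\cup S$ with $S$ free, and let $(N,Y'),(M,Y)$ be SE-models satisfying (1).

- If $Y'=T$, then $Y=T$ and the splice is $N$.
- If $Y'=L$, then $S\subseteq Y$, so $Y=L$.
- If $Y'=M_\alpha$, then $M_\alpha=N\subseteq M\subseteq Y$, so all these sets are equal.

None of these cases gives an obstruction. Take $k=|T|+m$. ∎

## 6 Showing All the Splittings at Once

Each hidden set comes with its own rewriting. In two settings a single rewriting serves them all.

**Theorem 6.1 (finest rewriting).**

*(a) A negation-free program without integrity rules has a negation-free rewriting whose splitting sets are exactly its hidden splitting sets.*

*(b) A normal program has a normal rewriting whose p-splitting sets are exactly its hidden p-splitting sets. Moreover, whether a normal program has a tight rewriting can be decided in $\mathrm P^{\mathrm{NP}}$.*

*Proof.* (a) Let $Z$ be a non-model. We give a valid negation-free rule that $Z$ violates and that meets the splitting condition for every hidden splitting set.

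Choose a minimal hidden $W$ such that $Z\circ_WA$ is not a model. One exists because $Z\circ_AA=Z$, and it is nonempty because $A$ is a model. Let $W_0$ be the union of the hidden proper subsets of $W$. It is hidden.

If $W_1,W_2$ are hidden and both sets $K_i=Z\circ_{W_i}A$ are models, then so is $K_2\circ_{W_2}K_1=Z\circ_{W_1\cup W_2}A$. Hence $K_0=Z\circ_{W_0}A$ is a model. Take the rule
$$(W\setminus W_0)\setminus Z\ \leftarrow\ Z\cap W.$$
It is violated by $Z$. Suppose that a model $K$ violates it. Then $K_0\cap W_0\subseteq K$, so $K_0\circ_{W_0}K$ is a model, and it agrees with $Z$ on $W$. Splicing it with $A$ along $W$ makes $Z\circ_WA$ a model, a contradiction. So the rule is valid.

If a hidden $U$ meets the head, then $U\cap W$ is hidden by Theorem 5.1(a), and it is not contained in $W_0$. So $U\cap W=W$, and $U$ contains the whole rule.

(b) Exclude the gaps $(Y,Y)$ by integrity rules, as in Lemma 3.1. Any other gap $(Z,Y)$ is excluded by a rule $a\leftarrow B,\mathit{not}\ C$ of $P$, whose head is nonempty because $Y$ is a model. Let ${\downarrow}a$ be the least hidden p-splitting set containing $a$, and use instead
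$$a\leftarrow B\cap{\downarrow}a,\ \mathit{not}\ (A\setminus Y).$$
This rule excludes the gap and meets the condition for every hidden p-splitting set. Suppose that it excludes an SE-model $(X,Y')$. Then $Y'\subseteq Y$, so $(X\circ_{{\downarrow}a}Y,\,Y)$ is an SE-model by Lemma 3.1. This splice contains $B$ and omits $a$, so the original rule excludes it, a contradiction. Hence the new rule is valid.

Every arc $a'\to a$ of this rewriting has $a'\ne a$ and ${\downarrow}a'\subseteq{\downarrow}a$. So the rewriting is tight if the sets ${\downarrow}a$ are pairwise distinct.

Conversely, in any rewriting, $a$ and its ancestors form a p-splitting set, which must contain ${\downarrow}a$. Two distinct atoms with ${\downarrow}a={\downarrow}a'$ therefore lie in one SCC of every rewriting. It remains only to compute the sets ${\downarrow}a$, as in Theorem 5.1(a). ∎

Closure under union and intersection does not by itself give a finest rewriting.

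**Example 6.2.** The negation-free program
$$\{\ q\,|\,e\leftarrow;\quad b\,|\,q\leftarrow;\quad \leftarrow e,q;\quad \leftarrow e,h;\quad h\leftarrow b,q\ \}$$
has the models $\{q\}$, $\{q,h\}$, $\{q,b,h\}$ and $\{b,e\}$, and the g-splitting set $\{e\}$. Replacing the last rule by $h\,|\,e\leftarrow b$ preserves the models and makes $\{b,h\}$ a g-splitting set.

No rewriting has both sets. A valid rule that excludes $(\{q,b\},\{q,b,h\})$ must have $h\in H$. The set $\{b,h\}$ then forces $B\subseteq\{b\}$ and $C=\emptyset$. The model $\{b,e\}$ forces $e\in H$, and the set $\{e\}$ forces $B=\emptyset$. But the model $\{q\}$ violates $h\,|\,e\leftarrow$.

## 7 Rewriting into a Head-Cycle-Free Program

Example 6.2 offers a choice between two dependencies. We now use such choices to encode quantifiers.

**Theorem 7.1.**

*(a) Deciding whether a program has an HCF rewriting is $\Sigma_4^p$-complete.*

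*(b) Deciding whether a program has a tight rewriting is $\Sigma_2^p$-complete.*

*Both lower bounds hold for negation-free programs without integrity rules.*

*Proof.* The proof has five steps.

**1. Upper bounds.** For a directed graph $\Gamma$ on $A$, call a rule *allowed* if its arcs belong to $\Gamma$ and its head atoms lie in distinct SCCs of $\Gamma$. By (Rew), an HCF rewriting exists if and only if there is a $\Gamma$ such that, for every gap, there is an allowed rule that excludes the gap and excludes no SE-model. This is a $\Sigma_4^p$ condition.

A program is tight if and only if some linear order of $A$ puts $B$ strictly before $H$ in every rule. Suppose that a valid rule follows such an order and excludes a gap $(Z,Y)$. Take an initial segment $U$ that contains $B$ and misses $H$. The rule
$$r_U:\ A\setminus(Z\cup U)\leftarrow Z\cap U,\ \mathit{not}\ (A\setminus Y)$$
arises from the given rule by adding atoms, so it is valid. It also follows the order and excludes the gap.

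Thus an order admits no rewriting exactly when, for some gap, each of the $n+1$ rules $r_U$ excludes an SE-model. This is an NP condition, so the problem in (b) is in $\Sigma_2^p$.

**2. The construction.** Let $\Phi=\exists w\forall x\exists u\forall y\,\neg\psi$, with $w$ nonempty. Add a fresh variable $v_j$ for each $w_j$. The set $A_0$ of atoms consists of:

- $b$, $h$ and $q$;
- *outer* tags for the literals over $w,x$, and *inner* tags for those over $u,y,v$;
- an atom $e_\ell$ for each literal over $w$;
- an atom $d_\ell$ for each literal over $u$, these atoms forming the set $D$;
- a private atom $k$ for each gadget below.

We define a family $F$ of subsets of $A_0$, and single out some sets outside $F$, called *holes*.

*Arc gadgets.* The gadget for an ordered pair $(a,a')$ contributes $\{k\}$, $\{k,a'\}$ and $\{k,a,a'\}$ to $F$. Its hole is $\{k,a\}$. We use it for $(h,q)$, for $(t,b)$ with $t$ any inner tag, and for every $(d_\ell,d_{\bar\ell})$.

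*Head gadgets.* The gadget for $\{a,a'\}$ contributes $\{k,a\}$ and $\{k,a'\}$. We use it for $\{h,q\}$, for $\{t,b\}$ with $t$ any inner tag, and for every $\{e_\ell,e_{\bar\ell}\}$.

*Tests.* For assignments $\omega$ to $w$ and $\xi$ to $x$, there is a hole
$$Z_{\omega,\xi}=\{q,b\}\cup T(\omega\cup\xi)\cup\{e_\ell:\ell\in\omega\}.$$
The test contributes the three sets obtained from this hole by deleting $b$, adding $h$, or doing both.

*Blockers.* Each assignment $\alpha$ to $w,x,u,y,v$ that satisfies $\psi$ contributes
$$K_\alpha=\{b\}\cup T(\alpha)\cup\{d_\ell\in D:\ell\in\alpha\}\cup\{e_{w_j},e_{\neg w_j}:v_j\in\alpha\}.$$

By Section 2.4, we can construct in polynomial time a negation-free program $P_0$ whose models are the members of $F$.

Group the members and holes into *blocks*. An arc gadget or a test, together with its hole, is a block. Every other member of $F$ is a block by itself. Each block is an interval under inclusion. Sets in different blocks are incomparable, for the following reasons.

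- Gadget sets have a private atom and no outer tag, while tests and blockers have outer tags. The two sets of a head gadget are incomparable.
- Tests have $q$ and no inner tag, while blockers have inner tags and no $q$.
- Distinct tests have incomparable tag sets, and so do distinct blockers.

Consequently, a set that lies between two members of $F$ is either a member or a hole.

**3. If a negation-free HCF program $Q_0$ has $F$ as its family of models, then $\Phi$ is true.**

Consider a rule $H\leftarrow B$ of $Q_0$ violated by the hole $\{k,a\}$ of an arc gadget. It holds in $\{k\}$ and in $\{k,a,a'\}$, so $a\in B$ and $a'\in H$. Thus $Q_0$ has the arc $a\to a'$. For a head gadget, a rule violated by the non-model $\{k\}$ must have both $a$ and $a'$ in its head. Since $Q_0$ is HCF, it follows that:

- there is no arc $q\to h$, and no arc from $b$ to an inner tag;
- no head contains both $d_\ell$ and $d_{\bar\ell}$;
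- the arcs $e_\ell\to e_{\bar\ell}$ and $e_{\bar\ell}\to e_\ell$ are never both present.

Choose $\omega$ so that the arc $e_\ell\to e_{\bar\ell}$ is absent for every $\ell\in\omega$. Let $\xi$ be arbitrary, and let $H\leftarrow B$ be a rule of $Q_0$ violated by $Z=Z_{\omega,\xi}$. It holds in $Z\setminus\{b\}$ and in $Z\cup\{h\}$, so $b\in B$ and $h\in H$. Hence $q\notin B$, and $H$ has no inner tag. Choose an assignment $\mu$ to $u$ such that $d_\ell\notin H$ for every $\ell\in\mu$.

Suppose that $\omega\cup\xi\cup\mu$ extends to a model $\alpha$ of $\psi$. The variables $v$ do not occur in $\psi$, so we may set them as follows: $v_j$ is true exactly when $e_\ell\in B$, where $\ell$ is the literal of $\omega$ over $w_j$. Then $B\subseteq K_\alpha$.

When $v_j$ is true, $e_\ell\notin H$ because $e_\ell\in Z$, and $e_{\bar\ell}\notin H$ by the choice of $\omega$. The other atoms of $K_\alpha$ are atoms of $Z$, inner tags, or atoms $d_\ell$ with $\ell\in\mu$. None of them is in $H$. So the model $K_\alpha$ violates the rule, a contradiction. Hence $\Phi$ is true.

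**4. If $\Phi$ is true, then a negation-free HCF program $Q_0$ has $F$ as its family of models.**

Let $\omega^*$ witness $\Phi$. For each $X\subseteq A_0$ outside $F$, we give a rule that is violated by $X$ and holds in every member of $F$.

*Case 1: $X$ is contained in no member.* Use $\leftarrow X$.

*Case 2: $X$ is contained in a member $M$, but contains no member.* We find a set $X'\supseteq X$ that contains no member and omits at most one atom of $D$, and use the rule $A_0\setminus X'\leftarrow$.

If $X\cup D$ contains no member, take $X'=X\cup D$. Otherwise let $N$ be any minimal member inside $X\cup D$. It meets $D$, and the only minimal members of $F$ that meet $D$ are blockers. So $N=K_\alpha$ for some $\alpha$. Then $T(\alpha)\subseteq X\subseteq M$, which forces $M=K_\alpha$. Thus $M$ is the only minimal member inside $X\cup D$. Choose $d\in M\setminus X$, which lies in $D$, and take $X'=(X\cup D)\setminus\{d\}$.

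In the remaining cases $X$ is a hole.

*Case 3: $X=\{k,a\}$ in the gadget for $(a,a')$.* Use $a'\leftarrow k,a$.

*Case 4: $X=Z_{\omega,\xi}$ with $\omega\ne\omega^*$.* Choose $\ell\in\omega\setminus\omega^*$, and use
$$h\,|\,e_{\bar\ell}\ \leftarrow\ b,\ e_\ell,\ T(\omega\cup\xi).$$
A member that contains the body is either $X\cup\{h\}$ or a blocker. A blocker that contains $e_\ell$ also contains $e_{\bar\ell}$.

*Case 5: $X=Z_{\omega^*,\xi}$.* Choose an assignment $\mu$ to $u$ such that $\omega^*\cup\xi\cup\mu$ does not extend to a model of $\psi$, and use
$$\{h\}\cup\{d_{\bar\ell}:\ell\in\mu\}\ \leftarrow\ b,\ T(\omega^*\cup\xi).$$
A member that contains the body is either $X\cup\{h\}$ or a blocker $K_\alpha$ with $\alpha\supseteq\omega^*\cup\xi$. Such an $\alpha$ disagrees with $\mu$, so $K_\alpha$ meets the head.

Now arrange the atoms in six layers:
$$\text{private atoms and tags};\quad b;\quad \{e_\ell:\ell\notin\omega^*\};\quad \{e_\ell:\ell\in\omega^*\}\cup D;\quad h;\quad q.$$
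Cases 1 and 2 create no arcs. Every arc from Cases 3–5 leads to a later layer, except the arcs $d_\ell\to d_{\bar\ell}$. So the only SCCs with more than one atom are the pairs $\{d_\ell,d_{\bar\ell}\}$, and no head contains such a pair. Thus $Q_0$ is HCF. If $u$ is empty, it is tight.

**5. Allowing negation in the rewriting.** Obtain $P$ by adding a new atom $o$ to every head of $P_0$, and let $A=A_0\cup\{o\}$. Then $P$ has neither negation nor integrity rules. Its models are the members of $F$ and all sets containing $o$.

If $\Phi$ is true, add $o$ to every head of the program from Step 4. Since $o$ occurs in no body, this gives an HCF rewriting of $P$, which is tight if $u$ is empty.

Conversely, let $Q$ be any HCF rewriting of $P$. Only negation-free rules can exclude a pair $(X,A)$, and $A$ is a model. So the negation-free rules of $Q$ already have the same models as $P$. Among these rules, drop those with $o$ in the body and erase $o$ from the remaining heads. The result is a negation-free HCF program whose models are the members of $F$. By Step 3, $\Phi$ is true.

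This proves (a). Since tight programs are HCF, the same reduction with $u$ empty proves (b). ∎

## 8 Related Work

The minimum-size problem and g-splitting sets come from [3], as does the idea of growing a set by a search with one successor per state. There the successor is read off a rule of the program. Here it is read off a smallest obstruction, and is correct for all rewritings at once.

Other work widens the splitting theorem itself, by using only positive dependencies [9, 12] or by adding atoms [1, 13]. Fandinno and Lierler [7] use satisfiability tests to discard arcs contributed by the given rules. Their conditions are sufficient for splitting those rules, whereas Lemma 3.1 characterizes what can be split after arbitrary strongly equivalent rewriting. Head-elementary-loop-free programs [11] extend HCF programs, and recognizing them is coNP-complete [8]. That problem also concerns the program as given.

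The closest work in method is the *recasting* of Eiter et al. [5, 6], which characterizes when disjunction or negation can be eliminated. Fichte, Truszczyński and Woltran [10] treat dual-normal programs in the same way. Lemma 3.1 follows their method of matching a syntactic class with a closure property of SE-models. Their classes restrict each rule separately, while our problems also require a global choice of a set or a graph. Theorem 7.1(a) depends on using strong equivalence: under uniform equivalence, every program has a normal, and hence HCF, equivalent [6].

Theorem 6.1 has two classical predecessors. Parikh [16] proved that a propositional theory has a finest decomposition into parts with disjoint vocabularies. Boros, Čepek and Kogan [4] showed that the implication graphs of all prime CNFs of a Horn function have the same transitive closure. Our theorem treats directed splittings in the presence of disjunction or default negation. The free-set problem in Section 5 is a variant of the shortest-implicant problems studied by Umans [18].

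## 9 Conclusions

For finite propositional programs, deciding whether some strongly equivalent program splits is equivalent to SAT under polynomial-time Turing reductions. Minimizing the splitting set is $\Sigma_2^p$-complete. On negation-free programs, hidden g-splitting sets behave better than hidden splitting sets: they are closed under intersection, and a smallest nontrivial one can be found with a SAT oracle. Deciding whether rewriting can remove all head cycles is complete for the fourth level of the polynomial hierarchy.

We have not determined the exact many-one complexity of the problems placed in $\mathrm P^{\mathrm{NP}}$, nor measured how often hidden splitting sets occur in practical encodings.
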